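\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}

\title{A short proof of the limit theory for right censored\\
transformation models with a covariate threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric maximum likelihood in a transformation model for right
censored data whose regression coefficients change at an unknown threshold of a
covariate. Kosorok and Song showed that the threshold estimator has rate $n$ and a
compound Poisson argmax limit, and that the remaining estimators are asymptotically
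Gaussian, independent of it, and unaffected by not knowing the threshold. We give a
short, self-contained proof. Consistency and Hoeffding's inequality show that only
$O_P(1)$ observations are placed on the wrong side of the threshold, and both limit
laws follow from this. No preliminary rate, reparameterization, peeling or argmax
theorem is needed. We also show that the asymptotic independence can fail if the
limit process has several maximizing intervals.
\end{abstract}

\section{Introduction}
A transformation model links a failure time $T$ to covariates $(Z,Y)$ through
\begin{equation}\label{model}
P[T>t\mid Z,Y]=\Lambda\left(\int_0^t e^{r(s)}\,dA(s)\right),
\end{equation}
where $\Lambda$ is known, $A$ is an unknown increasing function and $r$ is a
regression term. The choices $\Lambda(u)=e^{-u}$ and $\Lambda(u)=1/(1+u)$ give
proportional hazards and proportional odds. A change-point at a threshold $\zeta$ of
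the real covariate $Y$ is described by
\begin{equation}\label{reg}
r(s)=\beta'Z(s)+[\alpha+\eta'Z_2(s)]\ind\{Y>\zeta\},
\end{equation}
where $Z_2(s)\in\re^q$ is a subvector of $Z(s)\in\re^d$. Put
$\gamma=(\alpha,\eta,\beta)$, $\psi=(\gamma,A)$ and $\theta=(\psi,\zeta)$. The main
result of Kosorok and Song \cite{ks} is the joint limit law of
$n(\hat\zeta_n-\zeta_0)$ and $\sqrt n(\hat\psi_n-\psi_0)$, where
$(\hat\psi_n,\hat\zeta_n)$ is the nonparametric maximum likelihood estimator (NPMLE)
under right censoring. Our goal is a simpler proof of this result, starting from the
model assumptions. We cover theorems~1 and 3--6 of \cite{ks}, in the numbering of
the arXiv version. Their bootstrap methods and tests are not considered.

Without a change-point, the theory of the NPMLE goes back to Murphy \cite{m94,m95}
and has been extended in \cite{p98,klf,zl}, among others. From this literature we
take, as does \cite{ks}, the use of Helly's theorem and the Kullback--Leibler
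inequality for consistency, and of Donsker classes and the Fredholm alternative for
normality.

Covariate thresholds in the Cox model were analyzed by Pons \cite{p03}, and change
hyperplanes in \cite{dcz}. In that model the partial likelihood eliminates $A$. For
general $\Lambda$, the proof in \cite{ks} reparameterizes $A$ and establishes local
concavity and weak convergence for the new criterion. It deduces root-$n$ rates for
all parameters, and then improves the rate of $\hat\zeta_n$ by a second order
expansion, a maximal inequality and peeling. Seijo and Sen \cite{ss} noted that the
argmax theorem used at the end does not apply to step functions, and supplied one
that does. We know of no shorter route to the result than \cite{ks} together
with~\cite{ss}.

Our proof is simpler in three respects. First, the whole rate argument (lemmas~6 and
8--11 and theorems~2 and~3 of \cite{ks}) is replaced by a few lines. We compare
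$(\hat\psi_n,\hat\zeta_n)$ with $(\hat\psi_n,\zeta_0)$. The terms $\log\Delta A$,
which made the reparameterization necessary, cancel. What is left is a random walk
with negative drift whose steps are perturbed uniformly by $o(1)$. Second, the limit
law of $\hat\zeta_n$ and its independence from $\hat\psi_n$ are both read off from
the density of the observations nearest to $\zeta_0$. The maximization is then over
the integers and needs no argmax theorem. Third, $\hat A_n$ is bounded by one
explicit inequality, in place of the usual partition of the time axis and argument
by contradiction.

The random walk view of a change-point is due to Hinkley \cite{h70}. It is combined
with exponential bounds, for a random design with known levels, in \cite{mbr}. The
idea of obtaining the rate of the threshold first, from consistency alone, appears
for a parametric autoregression in Chan \cite{c93}. The point here is that these
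ideas apply to the NPMLE with no extra work for the infinite dimensional parameter.

One qualification concerns the statement itself. The limit law of $\hat\zeta_n$
presupposes that the limit process has a single maximizing interval. This is tacit
in \cite{ks} and explicit in \cite{ss}. We show that the asserted independence can
be false without it, and we use it nowhere else.

Sections~2 and~3 give the assumptions and the estimator. Consistency is treated in
section~4, the information operator in section~5, the rate of $\hat\zeta_n$ in
section~6 and the limit laws in section~7. The rate is proved where it is stated,
and the remaining proofs are in section~8.

\section{The data and the assumptions}
We observe $n$ independent copies of $X=(V,\delta,Z,Y)$, where $V=T\wedge C$,
$\delta=\ind\{T\le C\}$ and the censoring time $C$ lies in $[0,\tau]$,
$\tau<\infty$. The process $Z$ is left-continuous on $[0,\tau]$. The law $P$ of $X$
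obeys (\ref{model}) and (\ref{reg}) at $\theta=\theta_0$. Let $\pp_n$ be the
empirical measure and $\GG_n=\sqrt n(\pp_n-P)$. For $f$ on $[0,\tau]$, let $\|f\|_v$
be the sum of $\|f\|_\infty$ and the total variation, and let $BV$ be the Banach
algebra of all real $f$ with $\|f\|_v<\infty$. Dots denote derivatives. We assume
the conditions of \cite{ks}, keeping their labels and dropping the parts we do not
need.
\begin{itemize}\itemsep0pt
\item[A1:] $C$ and $T$ are independent given $(Z,Y)$, the law of $(C,Z,Y)$ is free
of $\theta$, and $P[C=\tau\mid Z,Y]>0$ almost surely.
\item[A2:] $\|Z\|_v$ is bounded by a constant.
\item[B1:] $\zeta_0$ lies in a known bounded interval $(a,b)$.
\item[B2:] Near $\zeta_0$, $Y$ has a continuous positive density $\tilde h$. The law
$\LL_y$ of $(C,Z)$ given $Y=y$ has weak limits $\LL_-$ as $y\uparrow\zeta_0$ and
$\LL_+$ as $y\downarrow\zeta_0$.
\item[B3:] Under each of $\LL_-$ and $\LL_+$, $\mathrm{var}[Z(t)]$ is positive
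definite for some $t\in(0,\tau]$.
\item[C1:] $\gamma_0$ lies in a known bounded open set $B$.
\item[C2:] $(\alpha_0,\eta_0)\ne0$.
\item[C3:] $A_0(0)=0$, and $A_0$ has a finite positive derivative on $[0,\tau]$.
\item[D1:] $\Lambda$ is three times continuously differentiable on $[0,\infty)$,
with $\Lambda(0)=1$, $\Lambda>0$, $\dot\Lambda<0$ and $\ddot\Lambda>0$.
\item[D2:] $u^{c_0}\Lambda(u)$ and $u^{1+c_0}\dot\Lambda(u)$ are bounded for some
$c_0>0$.
\end{itemize}
In B2 the paths of $Z$ carry the $L_1[0,\tau]$ topology, which asks less than the
uniform or the Skorohod topology. Like B3, conditions A1 and A2 are understood to
apply under $\LL_\pm$ also. This reading is needed in \cite{ks} too, for the strict
inequalities of their lemma~7: otherwise $C$ could tend to $0$ as $Y\to\zeta_0$,
and the limit process would vanish identically. By C3, $dA_0$ is equivalent to
Lebesgue measure.

\section{Nonparametric maximum likelihood estimation}
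Let $\Theta$ consist of all $\theta$ with $\gamma$ in the closure of $B$,
$\zeta\in[a,b]$, and $A$ nondecreasing and right-continuous with $A(0)=0$. Let
$\Theta_M$ be the part where $A(\tau)\le M$, and put
$\|\psi\|_\infty=|\gamma|+\|A\|_\infty$. Write (\ref{reg}) as
$r_\theta=\gamma'\bar Z_\zeta$, with
$\bar Z_\zeta=(\ind\{Y>\zeta\},Z_2\ind\{Y>\zeta\},Z)$. By D1, the functions
$\phi_0=-\log\Lambda$ and $\phi_1=-\log(-\dot\Lambda)$ are twice continuously
differentiable with positive first derivatives. With integrals taken over
$(0,\tau]$ unless indicated, define
\[
e_\theta(t)=\ind\{V\ge t\}e^{r_\theta(t)},\qquad H_\theta=\int e_\theta\,dA,\qquad
\ell_\theta=\delta r_\theta(V)-\phi_\delta(H_\theta).
\]
The NPMLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
\[
L_n(\theta)=\pp_n[\delta\log\{n\Delta A(V)\}+\ell_\theta].
\]
This is a step function of $\zeta$ with jumps at the observed $Y$'s. We take
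$\hat\zeta_n$ at the left end of its step; see remark~\ref{r1} for other choices.

We have $\ell_\theta=l_1^\psi\ind\{Y\le\zeta\}+l_2^\psi\ind\{Y>\zeta\}$, where
$l_1^\psi$ and $l_2^\psi$ are the functions of $(V,\delta,Z)$ obtained by setting
the indicator in (\ref{reg}) to $0$ and to $1$. If $f\in BV$, and $F\in BV$ is
right-continuous with $F(0)=0$, then
\begin{equation}\label{ibp}
\sup_t\left|\int_0^t f\,dF\right|\le2\|f\|_v\|F\|_\infty,
\end{equation}
because a monotone function is a mixture of indicators of intervals. Hence, on
$\Theta_M$,
\begin{equation}\label{lip}
|l_j^{\psi}|\le K,\qquad
|l_j^{\psi}-l_j^{\tilde\psi}|\le K\|\psi-\tilde\psi\|_\infty,\qquad j=1,2.
\end{equation}
Here and below, $K$ is a constant that may change from line to line but depends
neither on $n$ nor on the data.

If $dA=e^g\,dA_0$ with $g$ bounded, let $P_\theta$ be the law of $X$ under $\theta$.
Given $(C,Z,Y)$, a failure at $V\le C$ has density $e^{\ell_\theta}$ with respect to
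$dA$, and censoring at $V=C$ has probability $e^{\ell_\theta}$. Therefore
\begin{equation}\label{lr}
\log(dP_\theta/dP)=\delta g(V)+\ell_\theta-\ell_{\theta_0}.
\end{equation}

Let $\HH=\re^{1+q+d}\times BV$, with elements $h=(v,g)$, norm $|v|+\|g\|_v$ and unit
ball $\HH_1$. Put $f_h=v'\bar Z_\zeta+g$. Along the path $\gamma_s=\gamma+sv$,
$dA_s=e^{sg}dA$, the summand of $L_n$ equals, up to a term free of $s$,
\begin{equation}\label{path}
s\delta f_h(V)-\phi_\delta\left(\int e^{sf_h}e_\theta\,dA\right).
\end{equation}
Its derivative at $s=0$ is the score
\[
U_\theta(h)=\delta f_h(V)-\int f_hW_\theta\,dA,\qquad
W_\theta(t)=\dot\phi_\delta(H_\theta)e_\theta(t).
\]
Thus $\pp_nU_{\hat\theta_n}(h)=0$ when $v=0$, and for all $h$ when
$\hat\gamma_n\in B$. Also $PU_{\theta_0}(h)=0$, by (\ref{lr}) and differentiation of
$P[dP_{\theta_s}/dP]=1$. Let $\mu_n(t)=\pp_n[\delta\ind\{V\le t\}]$ and
$\mu(t)=P[\delta\ind\{V\le t\}]$. Taking $v=0$ in these two identities gives
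\begin{equation}\label{self}
d\mu_n=\hat w_n\,d\hat A_n,\quad d\mu=w_0\,dA_0,\qquad\text{where }
\hat w_n=\pp_nW_{\hat\theta_n},\quad w_0=PW_{\theta_0}.
\end{equation}
All the empirical process theory we need is in the following lemma.

\begin{lemma}\label{donsker}
For each $M$, the classes $\{\ell_\theta:\theta\in\Theta_M\}$ and
$\{U_\theta(h):\theta\in\Theta_M,\,h\in\HH_1\}$ are uniformly bounded and
$P$-Donsker, and so also Glivenko--Cantelli.
\end{lemma}

\section{Consistency}
The conditions of section~2 are in force from now on. Consistency rests on
identifiability and on a bound for the estimator.

\begin{lemma}\label{ident}
If $dA=e^g\,dA_0$ with $g$ bounded and $P_\theta=P$, then $\theta=\theta_0$. This
remains true if $r_\theta$ is defined with $\ind\{Y\ge\zeta\}$.
\end{lemma}

\begin{lemma}\label{bound}
Almost surely, for all large $n$, the NPMLE exists, $\hat A_n(\tau)\le K$,
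$\hat w_n\ge1/K$ and $\|\hat w_n\|_v\le K$. The last two bounds also hold for $w_0$.
\end{lemma}

\begin{theorem}\label{cons}
$\|\hat\psi_n-\psi_0\|_\infty+|\hat\zeta_n-\zeta_0|\to0$ almost surely.
\end{theorem}

\section{The information operator for the regular parameters}
In this section $\zeta=\zeta_0$, and we abbreviate $U_{(\psi,\zeta_0)}$ to $U_\psi$.
Regard $\psi$ as the functional $\psi(h)=v'\gamma+\int g\,dA$. By (\ref{ibp}) and
the choice $g=\ind_{[0,t]}$, the norm of $\ell^\infty(\HH_1)$ is equivalent to
$\|\cdot\|_\infty$ on differences of parameters. The information operator
$\sigma:\HH\to\HH$ is given by
\[
\sigma h=\left(P\int J_h\bar Z_{\zeta_0}\,dA_0,\ PJ_h\right),\qquad
J_h(t)=W_{\theta_0}(t)f_h(t)
+e_{\theta_0}(t)\,\ddot\phi_\delta(H_{\theta_0})\int f_he_{\theta_0}\,dA_0.
\]

\begin{lemma}\label{info}
The operator $\sigma$ is a bounded bijection with bounded inverse. As
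$\|\psi-\psi_0\|_\infty\to0$, uniformly over $h\in\HH_1$, we have
$|U_\psi(h)-U_{\psi_0}(h)|\le K\|\psi-\psi_0\|_\infty$ and
\[
PU_\psi(h)=-(\psi-\psi_0)(\sigma h)+o(\|\psi-\psi_0\|_\infty).
\]
\end{lemma}

\section{The convergence rate of the change-point estimator}
Let $D=l_1^{\psi_0}-l_2^{\psi_0}$ be the log-likelihood ratio of the two regimes. It
is bounded. Let $F_y$ be its law given $Y=y$.

\begin{lemma}\label{drift}
The mean of $F_y$ is nonnegative for $y\le\zeta_0$ and nonpositive for $y>\zeta_0$.
Moreover, $F_y$ has weak limits $F_-$ as $y\uparrow\zeta_0$ and $F_+$ as
$y\downarrow\zeta_0$, and $\int x\,dF_+<0<\int x\,dF_-$.
\end{lemma}

We may therefore fix $c>0$ and an open interval $I$, with $\zeta_0\in I\subset(a,b)$,
on which $Y$ has the density $\tilde h$ and the mean of $F_y$ is at least $2c$ in
absolute value. Label the observations so that
\[
\cdots\le Y_{(-1)}\le Y_{(0)}\le\zeta_0<Y_{(1)}\le Y_{(2)}\le\cdots,
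\]
breaking ties by the original index, and let $D_{(j)}$ be the value of $D$ for
observation $(j)$. Define the two-sided walk
\begin{equation}\label{walk}
S_n(k)=\sum_{0<j\le k}D_{(j)}-\sum_{k<j\le0}D_{(j)}.
\end{equation}
Put $k_n(\zeta)=n\pp_n[\ind\{Y\le\zeta\}-\ind\{Y\le\zeta_0\}]$ and
$\hat k_n=k_n(\hat\zeta_n)$. Moving the threshold from $\zeta_0$ to $\zeta$ changes
the regime of $|k_n(\zeta)|$ observations and nothing else in $L_n$. So (\ref{lip})
gives, for all $\zeta\in[a,b]$ and large $n$,
\begin{equation}\label{key}
\left|n\{L_n(\hat\psi_n,\zeta)-L_n(\hat\psi_n,\zeta_0)\}-S_n(k_n(\zeta))\right|
\le\epsilon_n|k_n(\zeta)|,
\end{equation}
where $\epsilon_n=K\|\hat\psi_n-\psi_0\|_\infty\to0$ almost surely.

\begin{theorem}\label{rate}
$\hat k_n=O_P(1)$ and $n(\hat\zeta_n-\zeta_0)=O_P(1)$.
\end{theorem}

\begin{proof}
With probability tending to one, $\hat\zeta_n\in I$ and $\epsilon_n\le c$. Since
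$L_n(\hat\psi_n,\hat\zeta_n)\ge L_n(\hat\psi_n,\zeta_0)$, (\ref{key}) then yields
$S_n(\hat k_n)\ge-c|\hat k_n|$. Condition on all the $Y$'s, and consider any $k$ for
which every term of $S_n(k)$ has $Y_{(j)}\in I$. These $|k|$ terms, with their signs,
are independent and bounded, and have means at most $-2c$. By Hoeffding's inequality
\cite{h63}, $S_n(k)\ge-c|k|$ has conditional probability at most $e^{-|k|/K}$. Hence
\[
\limsup_nP[|\hat k_n|>m]\le2\sum_{k>m}e^{-k/K}\to0\qquad\text{as }m\to\infty.
\]
If $|\hat k_n|\le m$ and $n|\hat\zeta_n-\zeta_0|>M$, then one of the counts
$|k_n(\zeta_0\pm M/n)|$ is at most $m$. Each is asymptotically Poisson with mean
$M\tilde h(\zeta_0)$, so letting $M\to\infty$ proves the second claim.
\end{proof}

\section{Weak convergence}
\subsection{The limit law of the change-point estimator}
Put $\nu_{n,j}=n(Y_{(j)}-\zeta_0)$ and $Q_n(u)=S_n(k_n(\zeta_0+u/n))$, so that
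$Q_n=S_n(k)$ on $[\nu_{n,k},\nu_{n,k+1})$. To describe the limit, let
$\cdots<\nu_0<0<\nu_1<\cdots$ be a Poisson process on $\re$ of intensity
$\lambda=\tilde h(\zeta_0)$. Independently of it, take independent variables $D_j$
with law $F_-$ for $j\le0$ and $F_+$ for $j>0$. Define $S(k)$ from the $D_j$ as in
(\ref{walk}), and let $Q=S(k)$ on $[\nu_k,\nu_{k+1})$. These are the processes $Q_n$
and $Q$ of \cite{ks}.

\begin{lemma}\label{near}
For each $m\ge1$ and each bounded measurable vector-valued $f$,
\[
\left((\nu_{n,j},D_{(j)})_{-m<j\le m},\ \GG_nf\right)\leadsto
\left((\nu_j,D_j)_{-m<j\le m},\ \GG f\right),
\]
where $\GG f\sim N(0,\mathrm{var}f)$ is independent of all the $(\nu_j,D_j)$.
\end{lemma}

By lemma~\ref{drift} and the strong law, $S(k)\to-\infty$ as $|k|\to\infty$, so $S$
attains its maximum. The process $Q$ has a single maximizing step under the
following condition, which is assumed only where we say so.
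\begin{itemize}
\item[U:] Almost surely, $S$ has only one maximizer $\kappa$.
\end{itemize}
It holds, for instance, when $F_\pm$ are continuous (condition B5 of \cite{ks}),
since no two values of $S$ then coincide.

\begin{theorem}\label{cp}
{\rm(i)} For each $M$, $Q_n\leadsto Q$ in the Skorohod space on $[-M,M]$, and
uniformly over $|u|\le M$,
\[
n\{L_n(\hat\psi_n,\zeta_0+u/n)-L_n(\hat\psi_n,\zeta_0)\}=Q_n(u)+o_P(1).
\]
{\rm(ii)} Every subsequence has a further subsequence along which
\begin{equation}\label{ends}
(\nu_{n,\hat k_n},\nu_{n,\hat k_n+1})\leadsto(\nu_\kappa,\nu_{\kappa+1})
\end{equation}
for some random maximizer $\kappa$ of $S$.

\noindent{\rm(iii)} Under U, (\ref{ends}) holds along the whole sequence, and with
probability tending to one $[\nu_{n,\hat k_n},\nu_{n,\hat k_n+1})$ is the set of
maximizers of $Q_n$ on $\{u:\zeta_0+u/n\in[a,b]\}$. In particular,
$n(\hat\zeta_n-\zeta_0)\leadsto\nu_\kappa$, the smallest maximizer of $Q$.

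\noindent The limits in {\rm(i)} and {\rm(iii)} hold jointly with
$\GG_nf\leadsto\GG f$, for $f$ as in lemma~\ref{near}, and are independent of
$\GG f$. This includes the scores $f=U_{\psi_0}(h)$.
\end{theorem}

\begin{remark}\label{r1}
Both end points converge in (\ref{ends}), so other choices of a point in the
maximizing step are covered too. The midpoint converges to the midpoint, and the
point of the closed interval nearest to $0$ converges to the variable called
$\hat v_Q$ in \cite{ks}.
\end{remark}

\subsection{The limit law of the regular parameters}
\begin{theorem}\label{main}
Let $\tilde l(h)=U_{\psi_0}(\sigma^{-1}h)$. Uniformly over $h\in\HH_1$,
\[
\sqrt n(\hat\psi_n-\psi_0)(h)=\GG_n\tilde l(h)+o_P(1).
\]
Hence $\sqrt n(\hat\psi_n-\psi_0)$ converges weakly in $\ell^\infty(\HH_1)$ to a
tight centered Gaussian process with covariance $P[\tilde l(h)\tilde l(h^*)]$,
$h,h^*\in\HH_1$. It is asymptotically independent of $Q_n$ and, under U, of
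$n(\hat\zeta_n-\zeta_0)$.
\end{theorem}

\begin{remark}
The proofs of theorems~\ref{cons} and~\ref{main} also apply to the maximizer of
$L_n(\cdot,\zeta_0)$, which therefore differs from $\hat\psi_n$ by $o_P(n^{-1/2})$.
Moreover, $\tilde l(h)$ is a score in the model with $\zeta_0$ known, so it is the
efficient influence function there. This is the adaptivity property of \cite{ks}.
\end{remark}

Condition U cannot simply be deleted from the last assertion of theorem~\ref{main}.
When $S$ has ties, they may be broken by the error in $\hat\psi_n$.

\begin{proposition}\label{ties}
There is a Cox model satisfying all the conditions in section~2 of \cite{ks} in which
$n(\hat\zeta_n-\zeta_0)$ and $\sqrt n(\hat\alpha_n-\alpha_0)$ are not asymptotically
independent, whichever point of its step is taken as $\hat\zeta_n$.
\end{proposition}

\section{Proofs}
\begin{proof}[Proof of lemma~\ref{donsker}]
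Call a class good if it is uniformly bounded and $P$-Donsker. We use three facts from
\cite{vw}. A uniformly bounded class of monotone functions of one real variable is
good (theorem~2.7.5). So is a uniformly bounded family that is pointwise monotone in
a real index (example~2.11.16). Goodness is preserved by subclasses, uniform limits,
convex hulls, sums, products and Lipschitz transformations (theorems~2.10.1--2.10.3
and~2.10.6).

By the first two facts and the Jordan decomposition, the classes
$\{g(V):\|g\|_v\le1\}$, $\{\ind\{Y>\zeta\}\}$, $\{\ind\{V\ge t\}\}$ and the
coordinates of $\{Z(t)\}$ are good. By the third, so are $\{r_\theta(V)\}$,
$\{f_h(V)\}$ and $\{f_h(t)e_\theta(t)\}$, with $t$ counted among the indices. If $A$
is a finite step function, $\int f_he_\theta\,dA$ is $A(\tau)$ times a convex
combination from the last class. For general $A$ it is a uniform limit of such
integrals, by (\ref{ibp}) applied to $A-\lfloor mA\rfloor/m$. Thus
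$\{\int f_he_\theta\,dA\}$, which contains $\{H_\theta\}$, is good. Finally,
$\phi_0,\phi_1,\dot\phi_0,\dot\phi_1$ are Lipschitz on compact sets.
\end{proof}

\begin{proof}[Proof of lemma~\ref{ident}]
We first isolate the only use made of B3.
\begin{itemize}
\item[(N)] Let $x\in\re^d$ and let $\rho$ be a nonrandom function. Suppose that
$x'Z+\rho=0$ almost everywhere on $[0,\tau]$, almost surely under $\LL_+$, or under
$\LL_y$ for a sequence $y\downarrow\zeta_0$. Then $x=0$, and $\rho=0$ almost
everywhere. The same holds to the left of $\zeta_0$.
\end{itemize}
Indeed, $\int\mathrm{var}[x'Z(t)]\,dt=\frac12E\int(x'Z-x'Z^*)^2dt$, where $Z^*$ is an
independent copy of $Z$. By A2 this is a weakly continuous function of the law of
$Z$, so in either case it vanishes at $\LL_+$. The variance is left-continuous in
$t$, hence zero on all of $(0,\tau]$, and B3 gives $x=0$.

Now let $P_\theta=P$. Given $(Z,Y)$, the density of an observed failure at $t$ is
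that of $T$ times $P[C\ge t\mid Z,Y]$, which is positive by A1. So (\ref{model}) is
the same on $[0,\tau]$ under $\theta$ and $\theta_0$. As $\Lambda$ is one-to-one,
$r_\theta+g=r_{\theta_0}$ almost everywhere, almost surely. For $Y$ just to the left
of $\zeta_0$, and again for $Y$ just to the right, both members have the form
$x'Z+\rho$, and by (N) their coefficients $(x,\rho)$ agree. The coefficients of
$r_{\theta_0}$ change at $\zeta_0$, by C2. Hence so do those of $r_\theta+g$, which
forces $\zeta=\zeta_0$. Comparison on the left now gives $\beta=\beta_0$ and $g=0$
almost everywhere, and on the right $(\alpha,\eta)=(\alpha_0,\eta_0)$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{bound}]
Almost surely the observed failure times are distinct, and
$\pi_n=\pp_n\ind\{V=\tau,\delta=0\}$ tends to a limit $\pi$, which is positive by A1.
On all of $\Theta$ we have $|r_\theta|\le K$ and $H_\theta\ge A(V)/K$. By D1 and D2,
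$e^{-\phi_\delta(u)}\le K(1+u)^{-c_0-\delta}$. Thus
$\ell_\theta\le K-(c_0+\delta)\log\{1+A(V)\}$, and
\[
L_n(\theta)\le K+\pp_n\left[\delta\log\frac{n\Delta A(V)}{\{1+A(V)\}^{1+c_0}}\right]
-c_0\pi_n\log\{1+A(\tau)\}.
\]
Since $\log x\le x$, the middle term is at most
\[
\sum_t\frac{\Delta A(t)}{\{1+A(t)\}^{1+c_0}}
\le\int_0^\infty\frac{du}{(1+u)^{1+c_0}}=\frac1{c_0}.
\]
But $L_n(\gamma_0,\mu_n,\zeta_0)\ge-K$. So once $\pi_n>\pi/2$, any $\theta$ that does
at least as well as $(\gamma_0,\mu_n,\zeta_0)$ has $A(\tau)\le K$.

Removing the mass of $A$ away from the failure times does not decrease $L_n$, and
$\zeta$ splits the sample in finitely many ways. For each split we thus maximize the
continuous function $e^{nL_n}$ of $\gamma$ and the jumps over a compact set, so the
NPMLE exists. On $\Theta_M$, $\dot\phi_\delta(H_\theta)$ is bounded above and away
from zero. Hence $\|W_\theta\|_v\le K$ and $W_\theta\ge\ind\{V=\tau\}/K$. Averaging
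gives the remaining bounds.
\end{proof}

\begin{proof}[Proof of theorem~\ref{cons}]
Fix a data sequence with distinct failure times for which lemma~\ref{bound} holds,
$\|\mu_n-\mu\|_\infty\to0$, and $\sup_{\Theta_M}|(\pp_n-P)\ell_\theta|\to0$ for all
$M$. Almost every sequence qualifies. By Helly's theorem, each subsequence has a
further one along which $\hat w_n\to w$ pointwise, $\hat\gamma_n\to\gamma$, and
$\hat\zeta_n\to\zeta$ monotonically. Then $\ind\{Y>\hat\zeta_n\}$ converges pointwise
to $\ind\{Y>\zeta\}$ or to $\ind\{Y\ge\zeta\}$. Let $\theta=(\gamma,A,\zeta)$, with
this limiting indicator and with $dA=d\mu/w=(w_0/w)\,dA_0$.

By (\ref{self}), $d\hat A_n=d\mu_n/\hat w_n$. Both $1/\hat w_n$ and $\log\hat w_n$
are bounded in $BV$, so (\ref{ibp}) lets us replace $\mu_n$ by $\mu$ when integrating
them. Dominated convergence and (\ref{lip}) then give
$\|\hat A_n-A\|_\infty\to0$ and
\[
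L_n(\hat\theta_n)=\pp_n\ell_{\hat\theta_n}-\int\log\hat w_n\,d\mu_n
\to P[\ell_\theta-\delta\log w(V)].
\]
In the same way,
$L_n(\gamma_0,\int_0^{\cdot}d\mu_n/w_0,\zeta_0)\to P[\ell_{\theta_0}-\delta\log w_0(V)]$.
The first limit is at least the second, so $P\log(dP_\theta/dP)\ge0$ by (\ref{lr}).
By Jensen's inequality $P_\theta=P$, and lemma~\ref{ident} gives $\theta=\theta_0$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{info}]
Let $R_\psi(f)=\int fe_{(\psi,\zeta_0)}\,dA$, so that
$U_\psi(h)=\delta f_h(V)-\dot\phi_\delta(R_\psi(1))R_\psi(f_h)$. Put
$d\omega=(\gamma-\gamma_0)'\bar Z_{\zeta_0}\,dA_0+d(A-A_0)$. Since
$\|e_{(\psi,\zeta_0)}-e_{\theta_0}\|_v\le K|\gamma-\gamma_0|$, (\ref{ibp}) gives
\[
R_\psi(f)-R_{\psi_0}(f)=\int fe_{\theta_0}\,d\omega+O(\|\psi-\psi_0\|_\infty^2)
\]
for $f$ bounded in $BV$. As $\dot\phi_\delta$ is continuously differentiable,
\[
U_\psi(h)-U_{\psi_0}(h)=-\int J_h\,d\omega+o(\|\psi-\psi_0\|_\infty),
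\]
uniformly in $X$ and $h\in\HH_1$. The Lipschitz bound follows from (\ref{ibp}) and
$\|J_h\|_v\le K$, and the expansion follows by taking expectations.

From the formula for $J_h$, $\sigma h=(v,w_0g)+\mathcal Ch$, where
$\|\mathcal Ch\|\le K(|v|+\int|g|\,dA_0)$. By Helly's theorem and dominated
convergence, a bounded sequence in $\HH$ has a subsequence that is Cauchy for the
seminorm on the right. So $\mathcal C$ is compact. The map $h\mapsto(v,w_0g)$ is an
isomorphism by lemma~\ref{bound}. By the Fredholm alternative, a compact perturbation
of an isomorphism of a Banach space is an isomorphism if it is one-to-one.

Suppose then that $\sigma h=0$. The second derivative of (\ref{path}) at $s=0$ and
$\theta=\theta_0$ is $-\int J_hf_h\,dA_0$. Differentiating $P[dP_{\theta_s}/dP]=1$
twice therefore gives
\[
P[U_{\psi_0}(h)^2]=P\int J_hf_h\,dA_0=v'(\sigma h)_1+\int g\,(\sigma h)_2\,dA_0=0.
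\]
By A1, for almost every $(Z,Y)$ the score must vanish at $(V,\delta)=(t,1)$ for
almost every $t$. This gives $|f_h(t)|\le K\int_0^t|f_h|\,dA_0$, and so $f_h=0$
almost everywhere by Gronwall's inequality. Applying (N) to the left and then to the
right of $\zeta_0$ shows that $v=0$ and that $g=0$ almost everywhere. Then
$\mathcal Ch=0$, so $w_0g=0$ everywhere and $h=0$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{drift}]
Write $l_j=l_j^{\psi_0}$, and let $\chi$ be bounded and continuous. In regime $j$,
the mean of $\chi(D)$ given $(C,Z)$ is
\[
\int_0^C\chi(D(t,1,Z))\,e^{l_j(t,1,Z)}\,dA_0(t)+\chi(D(C,0,Z))\,e^{l_j(C,0,Z)}.
\]
This is a bounded continuous function of $(C,Z)$. To see the continuity, pass from
$L_1$ convergence of the paths to almost everywhere convergence along a subsequence,
and use A2, C3 and dominated convergence. So B2 gives the limits $F_\pm$.

Given $(C,Z)$, the mean of $D$ in regime 1 and the mean of $-D$ in regime 2 are
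Kullback--Leibler divergences between the regimes. This proves the weak inequalities.
If $F_+$ or $F_-$ had mean zero, the two regimes would give the same law of
$(V,\delta)$ for almost every $(C,Z)$ under $\LL_+$ or $\LL_-$. As in the proof of
lemma~\ref{ident}, A1 would then give $\alpha_0+\eta_0'Z_2=0$ almost everywhere,
almost surely under that law. This contradicts (N) and C2.
\end{proof}

\begin{proof}[Proof of lemma~\ref{near}]
Fix $u_{1-m}<\cdots<u_0<0<u_1<\cdots<u_m$. Put $y_j=\zeta_0+u_j/n$ and
$p_n=P[y_{1-m}\le Y\le y_m]$. When all $y_j$ lie in $I$, the density of
$(\nu_{n,j})_{-m<j\le m}$ at $(u_j)$ is
\[
\frac{n!}{(n-2m)!\,n^{2m}}\,(1-p_n)^{n-2m}\prod_j\tilde h(y_j)
\ \longrightarrow\ \lambda^{2m}e^{-\lambda(u_m-u_{1-m})}.
\]
The limit is the density of $(\nu_j)_{-m<j\le m}$, so the convergence also holds in
$L_1$, by Scheff\'e's lemma.

Given these positions, the $2m$ variables $D_{(j)}$ are independent, with laws
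$F_{y_j}\leadsto F_\pm$. The other $n-2m$ observations are independent of them, and
form a sample from $P$ conditioned on $Y\notin[y_{1-m},y_m]$. Since $p_n=O(1/n)$,
under this law $f$ has mean $Pf+O(1/n)$ and variance tending to $\mathrm{var}f$. The
$2m$ selected observations contribute $O(n^{-1/2})$ to $\GG_nf$. By the Lindeberg
central limit theorem, the conditional law of $((D_{(j)}),\GG_nf)$ thus tends to the
law of $((D_j),\GG f)$, which does not involve $(u_j)$. Integrating over the
positions completes the proof.
\end{proof}

\begin{proof}[Proof of theorem~\ref{cp}]
Let $\Xi_n=(\nu_{n,j},D_{(j)})_{j\in\mathbb Z}$, with zeros for the labels that do
not occur. Lemma~\ref{near} says that $(\Xi_n,\GG_nf)\leadsto(\Xi,\GG f)$ in the
product topology, where $\Xi=(\nu_j,D_j)_{j\in\mathbb Z}$ is independent of $\GG f$.

(i) On $[-M,M]$, $Q_n$ is determined by the coordinates $-m<j\le m$ as soon as
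$\nu_{n,1-m}<-M$ and $\nu_{n,m}>M$. The limiting probability of this event tends to
one as $m\to\infty$. A step function depends continuously, in the Skorohod topology,
on its levels and on its finitely many jump points, provided these are distinct and
differ from $\pm M$. So $Q_n\leadsto Q$ by continuous mapping. The approximation is
(\ref{key}), because $k_n(\zeta_0\pm M/n)=O_P(1)$.

(ii) By theorem~\ref{rate} and Prohorov's theorem, each subsequence has a further one
along which $(\Xi_n,\GG_nf,\hat k_n)\leadsto(\Xi,\GG f,\kappa)$, for some random
integer $\kappa$. Any fixed $k$ equals $k_n(\zeta)$ for some $\zeta\in I$ with
probability tending to one, and then (\ref{key}) gives
\[
S_n(\hat k_n)-S_n(k)\ge-\epsilon_n(|\hat k_n|+|k|)=o_P(1).
\]
Since the integers are discrete, the left side and
$(\nu_{n,\hat k_n},\nu_{n,\hat k_n+1})$ are continuous functions of
$(\Xi_n,\hat k_n)$. Hence $S(\kappa)\ge S(k)$ for all $k$ almost surely, and
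(\ref{ends}) holds.

(iii) Under U, $\kappa$ is a fixed function of $\Xi$. The limit in (ii) is then the
same for all subsequences, and $(\Xi,\kappa)$ is independent of $\GG f$. Next let
$\tilde\zeta_n$ maximize $S_n(k_n(\cdot))$ on $[a,b]$, chosen with
$\tilde k_n=k_n(\tilde\zeta_n)\ne\hat k_n$ whenever that is possible. By
lemma~\ref{donsker}, $n^{-1}S_n(k_n(\zeta))$ converges uniformly to
$P[\ell_{(\psi_0,\zeta)}-\ell_{\theta_0}]$. By lemma~\ref{drift}, this limit is at
most $-2cP[Y\in I,\ Y\text{ lies between }\zeta\text{ and }\zeta_0]$. So
$\tilde\zeta_n\to\zeta_0$. The proofs of theorem~\ref{rate} and of (ii) now apply to
$\tilde k_n$, with $\epsilon_n=0$, and give
$(\hat k_n,\tilde k_n)\leadsto(\kappa,\kappa)$. Thus $P[\tilde k_n=\hat k_n]\to1$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
All remainders below are uniform over $\HH_1$. Eventually $\hat\gamma_n\in B$, so
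that $\pp_nU_{\hat\theta_n}=0$. Replacing $\hat\zeta_n$ by $\zeta_0$ alters only
$|\hat k_n|$ bounded summands. Hence $\pp_nU_{\hat\psi_n}=O_P(1/n)$, by
theorem~\ref{rate}. The asymptotic equicontinuity of $\GG_n$ on the Donsker class of
lemma~\ref{donsker}, with theorem~\ref{cons} and the Lipschitz bound of
lemma~\ref{info}, gives $\GG_n(U_{\hat\psi_n}-U_{\psi_0})=o_P(1)$. Therefore
$-\sqrt nPU_{\hat\psi_n}=\GG_nU_{\psi_0}+o_P(1)$. Expand the left side by
lemma~\ref{info}, and replace $h$ by $\sigma^{-1}h$, as we may since $\sigma^{-1}$ is
bounded and all terms are linear in $h$. We obtain
\[
\sqrt n(\hat\psi_n-\psi_0)(h)=\GG_n\tilde l(h)
+o_P\left(1+\sqrt n\|\hat\psi_n-\psi_0\|_\infty\right).
\]
Taking suprema over $\HH_1$ shows that $\sqrt n\|\hat\psi_n-\psi_0\|_\infty=O_P(1)$,
so the remainder is $o_P(1)$. The class $\{\tilde l(h):h\in\HH_1\}$ is Donsker by
lemma~\ref{donsker}, which gives the Gaussian limit. Since $\GG_n\tilde l$ is
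asymptotically tight, joint convergence and independence need only be checked for
finitely many $h$ at a time. That is the last statement of theorem~\ref{cp}.
\end{proof}

\begin{proof}[Proof of proposition~\ref{ties}]
Take $\Lambda(u)=e^{-u}$, $C=\tau=1$, $Y$ uniform on $(-1,1)$, $b=-a=1/2$ and
$\zeta_0=0$. Let $Z=Z_2$ be constant in time, Bernoulli$(1/10)$ and independent of
$Y$. For small $\varepsilon>0$, put $\alpha_0=\beta_0=0$, $A_0(t)=\varepsilon t$ and
$e^{\eta_0}=\varepsilon^{-2}$. The conditions of \cite{ks} hold, and $D=0$ when
$Z=0$. Let $E_n$ be the event that
\begin{itemize}\itemsep0pt
\item[(a)] observations $(0)$ and $(1)$ have $Z=0$;
\item[(b)] the maximal run of consecutive observations with $Z=0$ around them is
entirely censored, and has its $Y$'s, and those of its two neighbors, in $(a,b)$;
\item[(c)] no term of $S_n(\hat k_n)$ has $Z=1$.
\end{itemize}
Event (a) has probability tending to $0.81$. The run has mean length at most $18$, so
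(b) costs at most $18\varepsilon+o(1)$. When $Z=1$ the two hazards are $\varepsilon$
and $1/\varepsilon$. Given the covariates, the corresponding signed term $\pm D$ of
the walk satisfies
\[
Ee^{\pm D/2}=\varrho:=\int_0^1e^{-st}\,dt+e^{-s},\qquad s=(\varepsilon+1/\varepsilon)/2.
\]
By (\ref{key}) and theorem~\ref{rate}, $S_n(\hat k_n)\ge-1$ with probability tending
to one. So, by Markov's inequality, (c) costs at most
$2e^{1/2}\sum_{k\ge1}\varrho^k+o(1)$. Since $\varrho\to0$ as $\varepsilon\to0$, we
can fix $\varepsilon$ with $\liminf_nP[E_n]>3/4$.

On $E_n$, moving $\zeta$ to the right past any observation of the run adds the same
amount $(e^{\hat\alpha_n}-1)\hat A_n(1)$ to $nL_n(\hat\psi_n,\zeta)$. Hence
$\hat\zeta_n\ge Y_{(1)}$ if $\hat\alpha_n>0$, and $\hat\zeta_n<Y_{(0)}$ if
$\hat\alpha_n<0$. By theorem~\ref{main}, $\sqrt n\hat\alpha_n$ has a centered normal
limit. This limit is nondegenerate: by the proof of lemma~\ref{info},
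$\tilde l(h)=0$ almost surely forces the Euclidean part of $h$ to vanish. The limits
of $nY_{(0)}$ and $nY_{(1)}$ have no atom at $0$ either. So every weak limit point
$(\xi_1,\xi_2)$ of $(n\hat\zeta_n,\sqrt n\hat\alpha_n)$ has
$P[\xi_1\xi_2>0]\ge3/4$. As $\xi_2$ is symmetric, independence would make this
probability at most $1/2$.
\end{proof}

\end{document}
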